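# The exact convergence region of singular value half thresholding for ℓ_p regularized matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular value half thresholding (SVHT) algorithm replaces an $\ell_p$ penalty by a weighted $\ell_{1/2}$ model with smoothing parameter $\epsilon$, and takes a proximal gradient step of length $1/L$. The model majorizes the smoothed penalty only for $p\le1/2$. We determine exactly which parameters are safe for all losses that are bounded below and have an $L_f$-Lipschitz gradient. For constant parameters, exactly solved subproblems, and matrices with at least two rows and columns, the condition is $L_f<\Theta L$ with an explicit $\Theta$. The result holds for any model exponent $q\in(0,1)$ in place of $1/2$. Inside this region the steps tend to zero, accumulation points are stationary for the smoothed problem, and the whole sequence converges if the loss is definable. Outside it, some least squares problem has an orbit of period two. For $p>1/2$ this identifies a critical amount of smoothing, and the proof rests on a Lyapunov function containing a multiple of the rank. We also obtain a joint schedule for $L$ and $\epsilon$ under which all accumulation points are stationary for the original problem. Finally, for $p>1/2$, large $\epsilon$, and at least three rows and columns, the coordinatewise thresholding formula can fail to converge whenever $L<4L_f$, even where exact steps converge.

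**Keywords** Low-rank matrix optimization; $\ell_p$ regularization; half thresholding; critical smoothing parameter; Lyapunov function; periodic orbit

**MSC(2010)** 90C26 · 65K10

## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda\sum_{i=1}^n\sigma_i^p(X),\tag{1.1}$$
where $m\ge n\ge2$, $\lambda>0$, $0<p<1$, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values of $X$. We fix $L_f>0$ and call $f$ *admissible* if it is bounded below and $\nabla f$ is $L_f$-Lipschitz. Least squares and matrix completion losses are the standard examples.

One family of algorithms for (1.1) applies the proximal map of the penalty itself [14,17]. For $p=1/2$ this map is given by the half thresholding function [18,19]. A second family replaces the penalty at each step by a weighted nuclear norm [11,12] or a weighted quadratic [8,9].

Peng, Zhang and Yi [15] combined the two ideas by using a weighted $\ell_{1/2}$ model. Their SVHT algorithm, with equal smoothing parameters for all singular values, is the case $q=1/2$ of
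$$X^{k+1}\in\arg\min_X\Big\{\frac L2\|X-B_L(X^k)\|_F^2+\frac{\lambda p}{q}\sum_{i=1}^n\big(\sigma_i^q(X^k)+\epsilon\big)^{p/q-1}\sigma_i^q(X)\Big\}.\tag{1.2}$$
Here $0<q<1$, $L>0$, $\epsilon>0$ and $B_L(X)=X-\nabla f(X)/L$. The weights come from linearizing, in the variables $\sigma_i^q$, the penalty in
$$F_\epsilon(X)=f(X)+\lambda\sum_{i=1}^n\big(\sigma_i^q(X)+\epsilon\big)^{p/q}.$$
For $p\le1/2$ and vanishing smoothing, it is shown in [15] that accumulation points are stationary. For $p>1/2$ the authors report convergence in experiments but give no proof.

When $p>q$, the linearized penalty lies *below* the smoothed one. Linear and quadratic models of (1.1) never do this, and the general theory of reweighting does not cover it. Repetti and Wiaux [16] assume a concave outer function and a convex inner function. Geiping and Moeller [6] allow other outer functions, but add a proximal term in the inner variables to restore majorization. The theory of Taylor-like models [4] yields stationarity once the steps are known to vanish, which is the point in doubt here.

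We therefore ask: *for exactly which $p$, $L$ and $\epsilon$ does SVHT converge, whatever the loss?* Theorem 3.7 answers this for all $p,q\in(0,1)$, with constant parameters and exact solutions of (1.2). For $q=1/2$ and $p\le1/2$ the condition is $L>L_f$. For $q=1/2$ and $p>1/2$ it is
$$L>L_f\quad\text{and}\quad\epsilon>\epsilon_*:=\Big(\frac{2\lambda p}{L}\Big)^{\frac1{4-2p}}\left[\Big(\frac{5-2L_f/L}{3}\Big)^{\frac3{4p-2}}-1\right]^{-\frac3{4-2p}}.\tag{1.3}$$
When the condition holds, the steps vanish for every admissible loss, and the iterates converge to a stationary point of $F_\epsilon$ for every definable one. When it fails, there is an orbit of period two. For $p>q$ this orbit involves a single matrix entry, so one scalar cycle decides the question in all dimensions and for nonconvex losses.

Testing methods by cycles is familiar, see [7], as is the use of the thresholding jump to identify the support [19]. The new ingredient is a Lyapunov function $F_\epsilon+c\operatorname{rank}$ that works up to the exact parameters at which the cycle appears. The function $F_\epsilon$ alone can increase inside the convergence region.

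Section 2 fixes notation and recalls the tools. Section 3 determines the convergence region. Section 4 treats varying parameters and the coordinatewise thresholding formula, and Section 5 concludes.

## 2 Preliminaries

Write $\sigma(X)$ for the ordered vector of singular values and $E_{ij}$ for the matrix units. Put $\Delta^k=X^{k+1}-X^k$. We use von Neumann's inequality $\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle$, in which equality holds exactly when $X$ and $Y$ have a simultaneous ordered SVD [10]. We also use Weyl's bound $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_F$.

Define
$$\alpha=\frac pq-1,\quad\kappa=\frac q{2(1-q)},\quad\delta=\Big(\frac{\lambda p\,\epsilon^\alpha}{\kappa L}\Big)^{\frac1{2-q}},\quad a=\frac{\delta^q}{\epsilon}=\Big(\frac{\lambda p}{\kappa L\epsilon^{(2-p)/q}}\Big)^{\frac q{2-q}},$$
and
$$\rho=(1+a)^{\frac\alpha{2-q}},\qquad\Theta=\begin{cases}1,&p\le q,\\1-(1+\kappa)(\rho-1),&p>q.\end{cases}\tag{2.1}$$

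We often use *rescaled variables*, dividing matrices by $\delta$ and function values by $L\delta^2$. Then the step length is $1$, and the Lipschitz constant of $\nabla f$ is $\theta=L_f/L$. Set
$$W(x)=(1+ax^q)^\alpha,\qquad d(x)=W(x)^{\frac1{2-q}},\qquad\Phi(x)=\int_0^x\kappa W(s)s^{q-1}\,ds.$$
Thus $d(0)=1$ and $d(1)=\rho$. Up to a constant, $F_\epsilon$ becomes $f+\sum_i\Phi(\sigma_i)$. The subproblem at a point $X$ becomes
$$\min_Z\ \frac12\|Z-Y\|_F^2+\frac\kappa q\sum_iW(\sigma_i(X))\,\sigma_i^q(Z),\qquad Y=X-\nabla f(X).\tag{2.2}$$

The next lemma is the known scalar thresholding rule [13,18].

**Lemma 2.1** *For $d>0$ and $y\ge0$, let $g(t)=\frac12t^2-yt+\frac\kappa qd^{2-q}t^q$ on $[0,\infty)$.*

(i) *We have $g(d)=d\big((1+\kappa)d-y\big)$. If $t>0$, $g'(t)=0$ and $g(t)\le0$, then $t\ge d$.*

(ii) *The set $T_d(y)$ of minimizers of $g$ is $\{0\}$ if $y<(1+\kappa)d$, and $\{0,d\}$ if $y=(1+\kappa)d$. If $y>(1+\kappa)d$, it consists of the unique $t>d$ with $t+\kappa d^{2-q}t^{q-1}=y$.*

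*Proof* The function $g(t)/t$ has its unique minimum at $t=d$, with value $(1+\kappa)d-y$. At a positive zero of $g'$ we have $g(t)=\frac12t^2\big((d/t)^{2-q}-1\big)$. Finally, $g'$ is strictly increasing on $[d,\infty)$. These three facts give both assertions. □

Let $X=U\operatorname{Diag}(\sigma_1,\dots,\sigma_r)V^\top$ be a compact SVD. The projection onto the tangent space of the manifold of rank $r$ matrices is $P_XZ=Z-(I-UU^\top)Z(I-VV^\top)$. For $\epsilon\ge0$, the gradient of $F_\epsilon$ along this manifold is
$$G_\epsilon(X)=P_X\nabla f(X)+\lambda p\,U\operatorname{Diag}\big((\sigma_i^q+\epsilon)^\alpha\sigma_i^{q-1}\big)V^\top.$$

**Definition 2.2** *A matrix $X$ is a stationary point of $F_\epsilon$ if $G_\epsilon(X)=0$.*

For $\epsilon=0$ this implies the first-order condition for (1.1) used in [12,15].

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This includes all semialgebraic functions. The following result combines [1, Theorem 2.9] with the Kurdyka–Łojasiewicz inequality of [3].

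**Lemma 2.3** *Let $H$ be proper and definable, with closed domain on which it is continuous. Let $\{X^k\}$ be a bounded sequence in its domain. Suppose that, for some $C_1,C_2>0$ and all large $k$,*
$$H(X^{k+1})\le H(X^k)-C_1\|\Delta^k\|_F^2,\qquad\operatorname{dist}\big(0,\partial H(X^{k+1})\big)\le C_2\|\Delta^k\|_F,$$
*where $\partial$ is the limiting subdifferential. Then $\sum_k\|\Delta^k\|_F<\infty$.*

## 3 Convergence region of SVHT algorithm

### 3.1 Solutions of the subproblem

For $p>q$ the weights in (2.2) decrease with $i$, so the subproblem does not split into scalar problems. The next lemma shows that, after summation, its solutions still obey the estimates of scalar thresholding. In rescaled variables, put
$$R(x,t)=\kappa W(x)t^{q-1}(x-t)\quad(t>0),\qquad R(x,0)=(1+\kappa)\,x\,d(x).$$

**Lemma 3.1** *Let $X^+$ solve (2.2), and put $x=\sigma(X)$, $y=\sigma(Y)$, $t=\sigma(X^+)$ and $r=\operatorname{rank}X^+$. Then $X^+$ and $Y$ have a simultaneous ordered SVD, and the following hold.*

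(i) *For $i\le r$ we have $t_i\ge\min_ld(x_l)$. In particular, $t_i\ge1$ if $p>q$.*

(ii) *For $i\le r$ we have $y_i-t_i=\kappa W(\xi_i)t_i^{q-1}$ for some $\xi_i\ge0$ with $|\xi_i-t_i|\le\|X^+-X\|_F$.*

(iii) *If $p>q$, then $\sum_i(y_i-t_i)(x_i-t_i)\le\sum_iR(x_i,t_i)$.*

*Proof* By von Neumann's inequality, the solutions of (2.2) are the matrices that have a simultaneous ordered SVD with $Y$ and whose singular values solve
$$\min_{t_1\ge\dots\ge t_n\ge0}\ \sum_lg_l(t_l).\tag{3.1}$$
Here $g_l$ is the function of Lemma 2.1 with data $y_l$ and $d_l:=d(x_l)$.

Let $B=\{i,\dots,j\}$ be a maximal block on which $t$ has a constant value $s>0$. Put $e_l=g_l'(s)=s-y_l+\kappa W(x_l)s^{q-1}$. We may raise any initial segment of $B$ slightly, or lower all of $B$ slightly, without leaving the feasible set. Hence
$$\sum_{l=i}^{l'}e_l\ge0\quad(l'\in B),\qquad\sum_{l\in B}e_l=0.\tag{3.2}$$

(i) The last positive block $B$ may be replaced by zeros, so $\sum_Bg_l(t_r)\le0$. Apply Lemma 2.1(i) to the average of the $g_l$ over $B$. It shows that $t_r^{2-q}$ is at least the average of the $W(x_l)$ over $B$. This proves (i). If $p>q$, then $d$ is increasing, and we also obtain $t_r\ge d_r$.

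(ii) By (3.2), $e_i\ge0\ge e_j$. Since $y$ is ordered, each $l\in B$ satisfies
$$\kappa W(x_j)s^{q-1}\le y_j-s\le y_l-s\le y_i-s\le\kappa W(x_i)s^{q-1}.$$
The intermediate value theorem gives $\xi_l\in[x_j,x_i]$, and Weyl's bound gives the estimate.

(iii) Since $x$ is ordered, (3.2) and summation by parts give $\sum_Be_l(x_l-s)\ge0$. This is the required inequality on each positive block.

For the zero block, we have $t_r\ge d_r\ge d_{r+1}\ge\cdots$, where the first two terms are omitted if $r=0$. So for any $l'>r$ it is feasible to replace $t_l=0$ by $d_l$ for $r<l\le l'$. Optimality and Lemma 2.1(i) give
$$\sum_{l=r+1}^{l'}d_l\big((1+\kappa)d_l-y_l\big)\ge0.$$
The function $x/d(x)$ is increasing, because $xd'(x)/d(x)\le(p-q)/(2-q)<1$. Thus $x_l/d_l$ is nonnegative and nonincreasing in $l$. A second summation by parts gives $\sum_{l>r}x_l\big((1+\kappa)d_l-y_l\big)\ge0$, as required. □

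Return to the original variables, and project the identity $L(B_L(X)-X^+)=L(X-X^+)-\nabla f(X)$ onto the tangent space at $X^+$. By (ii), there is a compact SVD of $X^+$, with factors $U,V$, such that
$$P_{X^+}\nabla f(X)+\lambda p\,U\operatorname{Diag}\big((\xi_i^q+\epsilon)^\alpha\sigma_i^{q-1}(X^+)\big)V^\top=L\,P_{X^+}(X-X^+),\tag{3.3}$$
where $\xi_i\ge0$ and $|\xi_i-\sigma_i(X^+)|\le\|X^+-X\|_F$.

**Remark 3.2** If a choice $t_l\in T_{d_l}(y_l)$ is ordered, it solves (3.1). In general, (3.1) is the proximal problem of a sorted $\ell_q$ penalty, studied in [5]. It can be solved by routine dynamic programming. The function $\sum_Bg_l$ has at most one positive local minimizer, since its derivative is strictly convex. One therefore computes $O(n^2)$ candidate block values and finds the best ordered partition as a shortest path, in $O(n^3)$ further operations.

### 3.2 A Lyapunov function

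The main step is a scalar inequality. It holds with equality at $(x,t)=(0,1)$ and at $(1,0)$, which are the two steps of the cycle in Section 3.4.

**Lemma 3.3** *Let $p>q$ and $\Theta>0$, and put $\mu=1-\Theta/2$. Define $\Lambda(0)=0$ and $\Lambda(x)=\Phi(x)-\Phi(1)+\mu+\kappa$ for $x>0$. Then*
$$R(x,t)-\mu(x-t)^2\le\Lambda(x)-\Lambda(t)\qquad\text{for all }x,t\in\{0\}\cup[1,\infty).\tag{3.4}$$

*Proof* Put $h=1-\Theta\in(0,1)$ and $W_1=W(1)$. Then $2\mu=1+h$ and $\rho=1+h/(1+\kappa)$, so $W_1=\rho^{2-q}\le e^{2h(1-q)}$. The inequality $e^{2u}\le(1+u)/(1-u)$, at $u=1-q$, gives $e^{2(1-q)}-1\le1/\kappa$. Convexity in $h$ now gives the first of the bounds
$$\kappa(W_1-1)\le h,\qquad qW_1\le q+2h(1-q)\le2\mu,\qquad\rho\le2\mu,\tag{3.5}$$
and the other two follow directly. Also put
$$\eta(x)=\frac{xW'(x)}{W(x)}=(p-q)\frac{ax^q}{1+ax^q}.$$
Then $0\le\eta\le1-q$ and $x\eta'\le q(1-q)/4$. In particular, $W(x)x^{q-1}$ is nonincreasing. Hence $\Phi$ is concave, and $W(x)x^{q-1}\le W_1$ for $x\ge1$.

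The case $x=t=0$ is trivial. Three cases remain.

*Case 1: $x,t\ge1$.* On this range, $|1-(x/t)^{1-q}|\le(1-q)|t-x|$. By concavity of $\Phi$ and (3.5),
$$R(x,t)+\Phi(t)-\Phi(x)\le\kappa W(x)x^{q-1}\big(1-(x/t)^{1-q}\big)(t-x)\le\frac q2W_1(t-x)^2\le\mu(t-x)^2.$$

*Case 2: $x=0$, $t\ge1$.* We need $A_1(t):=\mu t^2+\kappa t^q-\Lambda(t)\ge0$. We have $A_1(1)=0$. The function $2\mu t+\kappa qt^{q-1}$ is increasing on $[1,\infty)$, so
$$A_1'(t)\ge2\mu+\kappa q-\kappa W_1=1+h-\kappa(W_1-1)-\frac q2>0.$$

*Case 3: $x\ge1$, $t=0$.* We need $A_2(x):=\Lambda(x)+\mu x^2-(1+\kappa)xd(x)\ge0$. By the definition of $\Theta$,
$$A_2(1)=2\mu+\kappa-(1+\kappa)\rho=0.$$
Put $v=x/d(x)$. Since $(1+\kappa)/(2-q)=\kappa/q$,
$$Q(x):=\frac{A_2'(x)}{d(x)}=\kappa v^{q-1}+2\mu v-(1+\kappa)-\frac\kappa q\eta(x).$$
It suffices to show that $Q(1)\ge0$ and that $Q$ is increasing on $[1,\infty)$.

Let $\ell=\log W_1$ and $\beta=(1-q)/(2-q)$. Using $A_2(1)=0$, we find
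$$\frac{Q(1)}\kappa=\rho^{1-q}-\rho^{-1}-\alpha(1-e^{-\ell/\alpha})=\int_0^\ell\Big(\beta e^{\beta s}+(1-\beta)e^{-(1-\beta)s}-e^{-s/\alpha}\Big)ds.$$
By the weighted arithmetic–geometric mean inequality, the first two terms of the integrand sum to at least $e^{(2\beta-1)s}=e^{-qs/(2-q)}$. Since $q/(2-q)\le q/(p-q)=1/\alpha$, we obtain $Q(1)\ge0$.

Next,
$$xQ'(x)=v\Big(2\mu-\frac q2v^{q-2}\Big)\Big(1-\frac\eta{2-q}\Big)-\frac\kappa qx\eta'.$$
For $x\ge1$ we have $v\ge1/\rho$, so $v^{q-2}\le W_1$. By (3.5), $v(2\mu-\frac q2v^{q-2})\ge\mu/\rho\ge1/2$. Moreover, $1-\eta/(2-q)\ge1/2$ and $(\kappa/q)x\eta'\le q/8$. Thus $xQ'(x)\ge1/4-q/8>0$. □

In the original variables, define
$$\Psi(X)=F_\epsilon(X)+c\operatorname{rank}X.$$
Here $c=0$ for $p\le q$, while for $p>q$,
$$c=L\delta^2\Big(1+\kappa-\frac\Theta2\Big)-\lambda\big[(\delta^q+\epsilon)^{p/q}-\epsilon^{p/q}\big].\tag{3.6}$$
For $p>q$, the rescaled form of $\Psi$ is $f+\sum_i\Lambda(\sigma_i)$ plus a constant.

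**Lemma 3.4** *Let $f$ be admissible, let $\Theta>0$, and let $X^+$ solve (1.2) at $X$. If $p>q$, assume that the nonzero singular values of $X$ are at least $\delta$. Then*
$$\Psi(X^+)\le\Psi(X)-\frac{\Theta L-L_f}2\|X^+-X\|_F^2.\tag{3.7}$$

*Proof* For $p\le q$ this is the majorization argument of [15, Lemma 3.3]. Compare $X^+$ with $X$ in (1.2), and use the descent lemma and the concavity of $u\mapsto(u+\epsilon)^{p/q}$.

Let $p>q$, and use rescaled variables and the notation of Lemma 3.1. Since $\nabla f(X)=X-Y$, the descent lemma gives
$$f(X^+)-f(X)+\frac{\Theta-\theta}2\|X^+-X\|_F^2\le S:=\langle Y-X^+,X-X^+\rangle-\mu\|X-X^+\|_F^2.$$
Expanding,
$$S=\langle Y+(2\mu-1)X^+,X\rangle-\langle Y-X^+,X^+\rangle-\mu\|X\|_F^2-\mu\|X^+\|_F^2.$$
The matrices $Y$ and $X^+$ share an ordered SVD, and $2\mu-1>0$. So $Y+(2\mu-1)X^+$ has the ordered singular values $y+(2\mu-1)t$. Von Neumann's inequality, Lemma 3.1(iii) and Lemma 3.3 give in turn
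$$\begin{aligned}S&\le\sum_i\big[(y_i-t_i)(x_i-t_i)-\mu(x_i-t_i)^2\big]\\&\le\sum_i\big[R(x_i,t_i)-\mu(x_i-t_i)^2\big]\le\sum_i\big[\Lambda(x_i)-\Lambda(t_i)\big].\end{aligned}$$
Lemma 3.3 applies because all $x_i$ and $t_i$ lie in $\{0\}\cup[1,\infty)$, by assumption and by Lemma 3.1(i). □

### 3.3 Convergence analysis

**Theorem 3.5** *Let $f$ be admissible, let $L_f<\Theta L$, and let $\{X^k\}$ satisfy (1.2) with constant $L$ and $\epsilon$.*

(i) *The sequence is bounded, $\sum_k\|\Delta^k\|_F^2<\infty$, and $\operatorname{rank}X^k$ is eventually constant.*

(ii) *Every accumulation point is a stationary point of $F_\epsilon$.*

(iii) *If $f$ is definable, then $\sum_k\|\Delta^k\|_F<\infty$, so the whole sequence converges.*

*Proof* (i) By Lemma 3.1(i), inequality (3.7) applies at every $k\ge1$. Since
$$\Psi(X)\ge\inf f+\lambda\sum_i\sigma_i^p(X)-n|c|,$$
the sequence is bounded and the squared steps are summable. Boundedness and Lemma 3.1(i) give $\delta_0>0$ such that all nonzero singular values of $X^k$, $k\ge1$, are at least $\delta_0$. A change of rank then requires $\|\Delta^k\|_F\ge\delta_0$. Hence the rank eventually equals some $r$. If $r=0$, the rest is trivial, so assume $r\ge1$.

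(ii) For large $k$, the numbers $\xi_i$ in (3.3) lie in a fixed compact subset of $(0,\infty)$. On that set, $\xi\mapsto(\xi^q+\epsilon)^\alpha$ is Lipschitz. Comparing (3.3) with the definition of $G_\epsilon$ gives
$$\|G_\epsilon(X^{k+1})\|_F\le C\|\Delta^k\|_F.\tag{3.8}$$
Accumulation points have rank $r$, and $G_\epsilon$ is continuous on the manifold of rank $r$ matrices. This proves (ii).

(iii) Let $H$ equal $F_\epsilon$ on the closed set $\{X:\operatorname{rank}X=r,\ \sigma_r(X)\ge\delta_0/2\}$, and $+\infty$ elsewhere. Near each late iterate this set coincides with the manifold, so $G_\epsilon(X^k)\in\partial H(X^k)$. On this set $\Psi-H$ is constant. Lemma 2.3 therefore applies, by (3.7) and (3.8). □

### 3.4 Orbits of period two

**Proposition 3.6** *If $L_f\ge\Theta L$, there is a loss $f(X)=\frac{L_0}2\|X-M\|_F^2$ with $0<L_0\le L_f$ for which (1.2) has a nonconstant orbit of period two. If $L_f>\Theta L$, the example can be chosen so that each subproblem along the orbit has a unique solution.*

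*Proof* We use rescaled variables and $f(X)=\frac{\theta_0}2\|X-M\|_F^2$, so that $Y=(1-\theta_0)X+\theta_0M$. In every step below the scalar minimizers are ordered, so they solve (3.1).

Suppose $p>q$. Take $\theta_0=\min\{\theta,1\}\ge\Theta$ and $\theta_0M=\gamma E_{11}$, with $\gamma=1+\kappa$. At $X=0$ we have $Y=(1+\kappa)E_{11}$, and $E_{11}$ is a solution by Lemma 2.1. At $X=E_{11}$ we have $Y=(2+\kappa-\theta_0)E_{11}$, and
$$2+\kappa-\theta_0\le2+\kappa-\Theta=(1+\kappa)d(1).$$
So $0$ is a solution, and the orbit closes.

If $\theta>\Theta$, the last inequality is strict. Increase $\gamma$ slightly. The first subproblem then has the unique solution $tE_{11}$, with $t>1$ close to $1$. The second has the unique solution $0$.

Suppose now $p\le q$, so that $\theta\ge1$. Since $d$ is nonincreasing, there is $\bar x\in(0,1]$ with $d(\bar x)=\bar x$. For $x\ge\bar x$, take
$$\theta_0=\min\{\theta,2\},\qquad\gamma=x+\kappa W(x)x^{q-1},\qquad\theta_0M=\gamma(E_{11}+E_{22}).$$
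At $X=xE_{11}$ we have $Y=\gamma'E_{11}+\gamma E_{22}$, where $\gamma'=\gamma-(\theta_0-1)x$. For $x=\bar x$,
$$0<\gamma'\le\gamma=(1+\kappa)\bar x\le1+\kappa.$$
Also $x\in T_{d(x)}(\gamma)$ and $0\in T_1(\gamma')$. Thus $xE_{22}$ is a solution, and by symmetry the next step may return to $xE_{11}$.

If $\theta>1$, take $x$ slightly larger than $\bar x$. Then $x>d(x)$ and $0<\gamma'<\min\{\gamma,1+\kappa\}$, so both solutions are unique. □

The same orbits occur for the completion loss $\frac{L_0}2\sum_{(i,j)\in\Omega}(X_{ij}-M_{ij})^2$, whenever $\Omega$ contains $(1,1)$ and $(2,2)$. We can now state the main result.

**Theorem 3.7** *Let $m\ge n\ge2$ and $p,q\in(0,1)$, and fix $\lambda,\epsilon,L,L_f>0$. With $\Theta$ given by (2.1), the following are equivalent.*

(a) *$L_f<\Theta L$.*

(b) *For every admissible $f$, every sequence satisfying (1.2) has $\|\Delta^k\|_F\to0$.*

(c) *For every definable admissible $f$, every sequence satisfying (1.2) converges.*

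(d) *No loss $\frac{L_0}2\|X-M\|_F^2$ with $0<L_0\le L_f$ admits a nonconstant orbit of period two.*

*For $q=1/2$, condition (a) reads $L>L_f$ if $p\le1/2$, and is (1.3) if $p>1/2$.*

*Proof* Theorem 3.5 shows that (a) implies (b) and (c). Each of these implies (d), and (d) implies (a) by Proposition 3.6.

For $q=1/2$ and $p>1/2$ we have
$$\Theta=\frac{5-3(1+a)^{(4p-2)/3}}2,\qquad a^3=\frac{2\lambda p}{L\epsilon^{4-2p}}.$$
Solving $\Theta>L_f/L$ for $\epsilon$ gives (1.3). □

For fixed $L>L_f$, the critical value $\epsilon_*$ is exponentially small in $1/(2p-1)$ as $p\downarrow1/2$. For fixed $p>1/2$, it tends to infinity as $L\downarrow L_f$.

**Remark 3.8** The rank term in $\Psi$ cannot be dropped. Let $q=1/2<p$ and $h=1-\Theta\in(0,1)$. In rescaled variables,
$$c=1+\frac h2-\int_0^1(1+au)^\alpha du.$$
The integrand is concave, with endpoint values $1$ and $(1+2h/3)^{3/2}>1+h$. Hence $c<0$. Now take the first loss in the proof of Proposition 3.6, but with $\theta_0=\theta$ slightly below $\Theta$. The step from $0$ to $E_{11}$ changes $F_\epsilon$ by $-c-(\Theta-\theta)/2>0$. So $F_\epsilon$ can increase inside the convergence region.

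## 4 Varying parameters and the closed-form update

Throughout this section, $p>q$.

### 4.1 Decreasing smoothing

Let step $k$ of (1.2) use a nonincreasing $\epsilon_k>0$ and a nondecreasing $L_k$. A subscript $k$ marks the corresponding constants. Then $\delta_k$ is nonincreasing, so the nonzero singular values of $X^k$ are at least $\delta_{k-1}\ge\delta_k$ for $k\ge1$. Also $F_{\epsilon_{k+1}}\le F_{\epsilon_k}$. Whenever $k\ge1$ and $\Theta_k>0$, Lemma 3.4 therefore gives
$$\Psi_{k+1}(X^{k+1})\le\Psi_k(X^k)-\frac{\Theta_kL_k-L_f}2\|\Delta^k\|_F^2+n|c_{k+1}-c_k|.\tag{4.1}$$
Since $L\delta^2=\lambda\epsilon^{p/q}pa/\kappa$ and $\Theta$ depends on $L,\epsilon$ only through $a$, formula (3.6) has the form
$$c=\lambda\epsilon^{p/q}\chi(a),\tag{4.2}$$
where $\chi$ is smooth and depends only on $p$ and $q$.

With a fixed step length, the limit of the schedule decides convergence, except possibly on the boundary.

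**Theorem 4.1** *Let $p>q$, $L_k=L$ and $\epsilon_k\downarrow\bar\epsilon\ge0$. Put $\bar\Theta=\lim\Theta_k$, which is $-\infty$ if $\bar\epsilon=0$.*

(i) *If $L_f<\bar\Theta L$ and $f$ is admissible, then $\{X^k\}$ is bounded, $\Delta^k\to0$, and every accumulation point is stationary for $F_{\bar\epsilon}$.*

(ii) *If $L_f>\bar\Theta L$, there is an admissible least squares loss for which every sequence starting at $0$ eventually alternates between rank zero and rank one, with steps bounded away from zero.*

*Proof* (i) We have $\Theta_k\ge\bar\Theta$. The number $c_k$ is a smooth function of the monotone sequence $\epsilon_k\in[\bar\epsilon,\epsilon_0]$, and $\bar\epsilon>0$. So $\sum_k|c_{k+1}-c_k|<\infty$. The proof of Theorem 3.5(i)–(ii) now applies with (4.1) in place of (3.7). The constant in (3.8) is uniform on $[\bar\epsilon,\epsilon_0]$.

(ii) Use the original variables, in which the jump of the scalar rule at $x$ is
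$$d_\epsilon(x)=\Big(\frac{\lambda p(x^q+\epsilon)^\alpha}{\kappa L}\Big)^{\frac1{2-q}}.$$
Put $\bar\delta=d_{\bar\epsilon}(0)$ and $\theta_0=\min\{L_f/L,1\}>\bar\Theta$. Take $f(X)=\frac{\theta_0L}2\|X-(\gamma/\theta_0)E_{11}\|_F^2$ with $\gamma>(1+\kappa)\bar\delta$.

If $X^k=0$, then $X^{k+1}=tE_{11}$ with $t\in T_{\delta_k}(\gamma)$. This $t$ is nonzero for all large $k$, and any nonzero $t$ lies in $[\gamma/(1+\kappa),\gamma]$. Since $d_{\epsilon_{k+1}}\ge d_{\bar\epsilon}$, the following iterate is $0$ provided that
$$\gamma+(1-\theta_0)t<(1+\kappa)d_{\bar\epsilon}(t).\tag{4.3}$$

If $\bar\epsilon=0$, then (4.3) holds for small $\gamma$, because $d_0(t)$ is a positive multiple of $t^{(p-q)/(2-q)}$.

If $\bar\epsilon>0$, then $t\ge\bar\delta$ and $t+\kappa\bar\delta^{2-q}t^{q-1}\le\gamma$. So $t\to\bar\delta$, uniformly in $k$, as $\gamma\downarrow(1+\kappa)\bar\delta$. In this limit (4.3) becomes $\theta_0>\bar\Theta$. Hence (4.3) holds for $\gamma$ close enough to $(1+\kappa)\bar\delta$. □

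The constant $\Theta$ depends on $L$ and $\epsilon$ only through $L\epsilon^{(2-p)/q}$. Holding this product fixed lets the smoothing vanish without leaving the convergence region.

**Theorem 4.2** *Let $p>q$, let $f$ be admissible, and let $\epsilon_k\downarrow0$ and $L_k=K\epsilon_k^{-(2-p)/q}$. Suppose that $K$ is large enough that the common value $\Theta$ of the $\Theta_k$ is positive, and that $\sum_k1/L_k=\infty$. Then $\{X^k\}$ is bounded, $\Delta^k\to0$, and every accumulation point is a stationary point of (1.1).*

*Proof* The number $a_k$ is constant, so by (4.2) the sequence $c_k$ is monotone and tends to zero. For large $k$ we have $\Theta L_k-L_f\ge\Theta L_k/2$. By (4.1), the iterates are bounded and $\sum_kL_k\|\Delta^k\|_F^2<\infty$.

Consider the continuous function
$$\mathcal R(X)=\big\|X^\top\nabla f(X)+\lambda p(X^\top X)^{p/2}\big\|_F+\big\|\nabla f(X)X^\top+\lambda p(XX^\top)^{p/2}\big\|_F.$$
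It equals $\|X^\top G_0(X)\|_F+\|G_0(X)X^\top\|_F$, so it vanishes exactly at the stationary points of (1.1).

Multiply (3.3) by $(X^{k+1})^\top$, once on the left and once on the right. Because $\alpha>0$, $\epsilon_k\to0$ and $\Delta^k\to0$, we have
$$(\xi_i^q+\epsilon_k)^\alpha\sigma_i^q(X^{k+1})-\sigma_i^p(X^{k+1})\to0$$
uniformly in $i$. Together with the uniform continuity of $\mathcal R$ on bounded sets, this gives
$$\mathcal R(X^k)\le CL_k\|\Delta^k\|_F+o(1).$$

We finish with the classical argument for diminishing steps, as in [2]. Suppose that an accumulation point $X^*$ has $\mathcal R(X^*)>0$. Then there are $b,s>0$ such that $L_k\|\Delta^k\|_F\ge b$ for all large $k$ with $\|X^k-X^*\|_F\le2s$. For those $k$ we have $\|\Delta^k\|_F\le L_k\|\Delta^k\|_F^2/b$, so these steps have finite total length.

After a sufficiently late visit to the ball of radius $s$ about $X^*$, the sequence therefore stays in the ball of radius $2s$. But then $1/L_k\le L_k\|\Delta^k\|_F^2/b^2$ for all large $k$, contradicting $\sum_k1/L_k=\infty$. □

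For $q=1/2$ and any $p\in(1/2,1)$, one may take
$$L_k=2\lambda p(k+1),\qquad\epsilon_k=(k+1)^{-1/(4-2p)}.$$
Indeed, this gives $a=1$ and $\rho<2^{2/3}<5/3$, so $\Theta>0$. This schedule does not require knowledge of $L_f$.

### 4.2 The closed-form update

The *closed-form update* keeps the singular vectors of $Y$ and, in rescaled variables, replaces $y_i$ by an element of $T_{d(x_i)}(y_i)$, whether or not the result is ordered. For $q=1/2$ this is formula (3.2) of [15]. That formula is derived from a lemma requiring nondecreasing weights, a condition that fails in general for $p>1/2$.

As $\epsilon\to\infty$, we have $a\to0$ and $\Theta\to1$, and the rescaled weights become constant on bounded sets. One might expect the two updates to have the same limiting step size bound. They do not.

**Theorem 4.3** *Let $n\ge3$, $p>q$ and $L_f/L>q/2$. For every sufficiently large $\epsilon$, there is a convex, semialgebraic, admissible loss for which the closed-form update has a bounded orbit with $\inf_k\|\Delta^k\|_F>0$.*

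*Proof* We use rescaled variables. For large $\epsilon$ we have $1<d(1)<2$. Choose $b_2$ slightly above $1$, so that $b_2<d(b_2)<2$. Choose $b_1<2$ slightly above $d(b_2)$, and put
$$y_1^*=b_1+\kappa W(b_2)b_1^{q-1},\qquad y_2^*=b_2+\kappa b_2^{q-1}.$$
Then $y_2^*<y_1^*<(1+\kappa)d(b_1)$. The second inequality holds at $b_1=d(b_2)$, because $d(b_2)<d(d(b_2))$, and hence also nearby. Fix $y_3^*$ strictly between $y_1^*$ and $(1+\kappa)d(b_1)$.

Write $b=(b_1,b_2)$, and consider
$$f(X)=f_0(X_{11},X_{22})+\frac\theta2\big(X_{33}-y_3^*/\theta\big)^2,\qquad\nabla f_0(b)=b-(y_1^*,y_2^*).$$
Let $X=x_1E_{11}+x_2E_{22}$ with $x$ near $b$. Then $Y$ is diagonal, with $Y_{33}>Y_{11}>Y_{22}>0$. These three entries receive the weights $W(x_1)$, $W(x_2)$ and $W(0)$, in that order. By Lemma 2.1, the $(3,3)$ entry is set to zero, and the other two become $x_1^+,x_2^+$, where
$$x_1^++\kappa W(x_2)(x_1^+)^{q-1}=x_1-\partial_1f_0(x),\qquad x_2^++\kappa(x_2^+)^{q-1}=x_2-\partial_2f_0(x).$$
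The point $b$ is fixed. With $u=x-b$, these equations give
$$Du^++Nu=u-\big(\nabla f_0(x)-\nabla f_0(b)\big)+O(|u|^2),\tag{4.4}$$
where
$$D=I-\frac q2\operatorname{Diag}\big(W(b_2)b_1^{q-2},\,b_2^{q-2}\big),\qquad N=\begin{pmatrix}0&\nu\\0&0\end{pmatrix},\qquad\nu=\kappa W'(b_2)b_1^{q-1}>0.$$
The diagonal entries of $I-D$ lie in $[q/8,q/2]$, and $\nu\to0$ as $\epsilon\to\infty$.

Put $\beta=\min\{1/2,(\theta-q/2)/2\}$ and $A=I-D-(N+N^\top)/2$. For $s>0$, define
$$f_0(b+u)=\big\langle b-(y_1^*,y_2^*),u\big\rangle+\frac12u^\top Au+\frac\beta2\big(|D^{1/2}u|-s\big)_+^2.$$
For large $\epsilon$, the matrix $A$ is positive definite and $\|A\|+\beta\le q/2+\nu/2+\beta\le\theta$. So $f$ is convex, semialgebraic and admissible.

In the variable $z=D^{1/2}u$, equation (4.4) becomes
$$z^+=\big(1-\beta(1-s/|z|)_+\big)z-\omega Jz+O(|z|^2),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
with $\omega=\nu/(2\sqrt{\det D})>0$. The remainder and the neighborhood on which this holds are uniform in $s$, since the Lipschitz bound on $\nabla f_0$ is.

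Fix $\epsilon$ so large that also $(1-\beta/2)^2+\omega^2<1$, and then take $s$ small. Since $Jz\perp z$, the following hold for $0<|z|\le4s$:

- $|z|/4\le|z^+|\le2|z|$ and $|z^+-z|\ge\omega|z|/2$;
- $|z^+|>|z|$ if $|z|\le s$;
- $|z^+|<|z|$ if $|z|\ge2s$.

Hence the annulus $s/4\le|z|\le4s$ is invariant, and the steps of every orbit in it are bounded away from zero. □

Thus, for $q=1/2<p$, $n\ge3$, $L_f<L<4L_f$ and large $\epsilon$, exact steps converge on every definable admissible loss, while closed-form steps can fail on a convex one.

## 5 Conclusion

With constant parameters and exact subproblems, SVHT and its $\ell_q$ analogues converge on all definable admissible losses exactly when $L_f<\Theta L$. For $p>q$, majorization is replaced by descent of $F_\epsilon+c\operatorname{rank}$, and the boundary of the region is set by one singular value that alternately appears and disappears. The same estimate gives schedules whose accumulation points are stationary for the unsmoothed problem. We have not determined the convergence region when the smoothing parameter depends on the index of the singular value. For the closed-form update with $p>q$, we have shown only that its region is strictly smaller when $n\ge3$ and $\epsilon$ is large.
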